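\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcE}{\mathcal{E}}

\begin{document}

\title{Why is a population history hard to hear?\\
\large A short proof of the Kim--Mossel--R\'acz--Ross bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Even exact coalescence times carry limited information about past population size. Kim, Mossel, R\'acz, and Ross quantified this with a lower bound on the error of any test between two size histories. We give a simpler proof of their theorem, with the same constants. It combines a pointwise identity, involving the history whose coalescence rate is the average of the two given rates, with the Cauchy--Schwarz inequality. No integral has to be worked out, and the argument carries over to genealogies of any number of individuals.
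\end{abstract}

\section{Introduction}

Genomes sampled today are routinely used to date bottlenecks and expansions in the past of a species; see, e.g.,~\cite{LD}. To judge such estimates one needs to know how much any method could learn from the data. Kim, Mossel, R\'acz, and Ross~\cite{KMRR} addressed this question in an idealized model where coalescence times are observed without error. Their main theorem bounds the probability of telling apart two histories that disagree on a single time interval.

Here we prove that theorem by a simpler route (see Theorem~\ref{thm:main} below). We first recall the model, and then state the results.

\subsection{Testing with the coalescent}\label{sec:model}

A population history assigns a size $N(t)>0$ to each time $t\geq 0$, measured in generations before the present. In the coalescent, each pair of ancestral lineages merges at rate $h(t)=1/N(t)$, which is assumed locally integrable. The coalescence time of two individuals therefore has density
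\begin{equation}\label{eq:density}
 f(t)=h(t)\exp\left(-\int_0^t h(s)\,ds\right).
\end{equation}
(If $\int_0^\infty h<\infty$, the pair may never merge. To cover this case, adjoin to Lebesgue measure a unit atom at $t=\infty$ and put $h(\infty)=1$. Then~\eqref{eq:density} is again a probability density.)

Fix $a,b,S,N_0>0$ and $T\geq0$, and let $I=[T,T+S)$. We compare two hypotheses. Outside $I$, both prescribe the same size $N(t)$. On $I$, the size is $aN_0$ under $H_1$ and $bN_0$ under $H_2$. (In~\cite{KMRR}, $N_0=N(0)$; its value plays no role.) A fair coin selects the true hypothesis, and a classifier must guess it from the data.

\subsection{Results overview and an application}\label{sec:results}

\begin{theorem}[{\cite[Theorem 1.1]{KMRR}}]\label{thm:main}
Let the data be $L$ independent pairwise coalescence times. If a classifier is correct with probability $(1+\mcE)/2$, then
\begin{align}
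\mcE^2&\leq 2L\exp\left(-\int_0^T\frac{dt}{N(t)}\right)
 \left(1-e^{-\frac{S}{2N_0}\frac{a+b}{ab}}\right)\frac{(\sqrt a-\sqrt b)^2}{a+b}\label{eq:bd1}\\
&\leq 2L\exp\left(-\int_0^T\frac{dt}{N(t)}\right)
 \min\left\{\frac{S}{2N_0},\frac{ab}{a+b}\right\}\frac{(\sqrt a-\sqrt b)^2}{ab}.\label{eq:bd2}
\end{align}
In particular, the Bayes error rate is $(1-\mcE)/2$ for some $\mcE\geq0$ obeying these bounds.
\end{theorem}

We use the abbreviations
\begin{equation}\label{eq:notation}
 \Lambda=\int_0^T\frac{dt}{N(t)},\qquad
 \sigma=\frac{S}{2N_0}\frac{a+b}{ab},\qquad
 p=e^{-\Lambda}(1-e^{-\sigma}),\qquad
 \delta=\frac{(\sqrt a-\sqrt b)^2}{a+b},
\end{equation}
so that~\eqref{eq:bd1} reads $\mcE^2\leq 2L\delta p$.

It is asked in~\cite{KMRR} what happens to the bound when each locus provides a tree on $n$ individuals, with the prediction that extra individuals help little in the deep past. Our proof applies to trees almost unchanged, and supports this prediction.

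\begin{theorem}\label{thm:trees}
Assume $T>0$ and $\int_{T+S}^\infty dt/N(t)=\infty$, and let the data be $L$ independent coalescent trees on $n\geq2$ individuals. If a classifier is correct with probability $(1+\mcE)/2$, then, whatever the value of $n$,
\[
 \mcE^2\leq 2L\delta p\,M(\Lambda),\qquad\text{where}\quad
 M(\Lambda)=\sum_{k\geq2}(2k-1)\binom k2e^{-\left(\binom k2-1\right)\Lambda}
 =3+15e^{-2\Lambda}+\cdots.
\]
\end{theorem}

As an example, take the out-of-Africa bottleneck of~\cite{LD}, for which $\Lambda=2.24$ is computed in~\cite{KMRR}. Since $M(2.24)<3.2$, passing from pairs to arbitrarily large trees multiplies the bound~\eqref{eq:bd1} by less than $3.2$.

\subsection{Organization of the paper}

Section~\ref{sec:idea} explains the idea and compares it with earlier work. Section~\ref{sec:proofs} contains the proofs; the proof of Theorem~\ref{thm:main} uses nothing beyond~\eqref{eq:density} and the notation~\eqref{eq:notation}. Section~\ref{sec:discussion} closes with two open problems.

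\section{An Intermediate Population History}\label{sec:idea}

The two hypotheses have the same coalescence \emph{rates} after time $T+S$. They do not have the same \emph{densities} there, because a pair survives $I$ with different probabilities. A direct comparison of the densities must keep track of this discrepancy.

We avoid it by introducing a third history, whose rate is the average of the two given rates. The exponent in~\eqref{eq:density} is linear in the rate. So the geometric mean of the two given densities has the same exponential factor as the third density, at all times. The two functions then agree everywhere outside $I$, and on $I$ they differ by a constant factor.

This accounts for each term of the bound $2L\delta p$. The number $p$ is the chance that a pair merges during $I$ in the third history. The number $\delta$ is the relative gap between the arithmetic and geometric means of $a$ and $b$.

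\subsection{Related theoretical work}

The proof in~\cite{KMRR} proceeds as follows. It expresses the performance of the optimal classifier as a total variation distance, bounds this by the Hellinger distance, and reduces to one locus by subadditivity. It then writes each density in three pieces and integrates $(\sqrt{f_1}-\sqrt{f_2})^2$. The contributions of $I$ and of $[T+S,\infty)$ partly cancel, leaving the product $\delta p$. That calculation is left to the reader in~\cite{KMRR}; Johndrow and Palacios~\cite{JP} supply details in an appendix. They also derive exact expressions for the Bayes error rate, for pairs and for one tree on three individuals. These are sharper than Theorem~\ref{thm:main}, but for several loci they are evaluated by simulation.

Our proof rests on the same quantity as the original, the Hellinger affinity $\int\sqrt{f_1f_2}$. The main saving is that the piecewise integration and its cancellation disappear. The optimal classifier, the two metrics, and the lemmas about them are also replaced, by a single chain of inequalities.

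Both ingredients have classical precedents. The Cauchy--Schwarz step is the usual proof of Le Cam's inequality (see~\cite[Section 2.4]{Tsy}), applied directly to a given classifier. Expressing Hellinger integrals through intensities, and as expectations under an auxiliary measure, is a theme of the theory of Hellinger processes~\cite{KLS,VV,DSV}, and~\eqref{eq:key} below is an elementary instance. We use no result from that theory. Our contribution is to observe that the average-rate history reduces the theorem of~\cite{KMRR} to this one identity.

\section{Proof of Lower Bounds}\label{sec:proofs}

It suffices to treat deterministic classifiers, since the value of $\mcE$ for a randomized classifier is an average of values for deterministic ones.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $h_1,h_2$ be the coalescence rates under $H_1,H_2$, let $h_*=(h_1+h_2)/2$, and let $f_1,f_2,f_*$ be the corresponding densities~\eqref{eq:density}. The ratio $\sqrt{h_1h_2}/h_*$ equals $1$ outside $I$ and $2\sqrt{ab}/(a+b)=1-\delta$ on $I$. The exponential factors of $\sqrt{f_1f_2}$ and $f_*$ coincide, so
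\begin{equation}\label{eq:key}
 \sqrt{f_1f_2}=(1-\delta\mathbf 1_I)\,f_*.
\end{equation}
At rate $h_*$, a pair survives to time $T$ with probability $e^{-\Lambda}$. It then merges during $I$ with probability $1-e^{-\sigma}$, because $h_*=\sigma/S$ on $I$. Hence $\int_If_*=p$, and~\eqref{eq:key} gives $\int\sqrt{f_1f_2}=1-\delta p$.

For data $\mathbf t=(t_1,\dots,t_L)$, let $C(\mathbf t)$ be the likelihood of the hypothesis that the classifier chooses, and $D(\mathbf t)$ the likelihood of the one it discards. The classifier is right with probability $\frac12\int C$ and wrong with probability $\frac12\int D$, so $\int C=1+\mcE$ and $\int D=1-\mcE$. Whichever it chooses, $C(\mathbf t)D(\mathbf t)=\prod_{j}f_1(t_j)f_2(t_j)$. By the Cauchy--Schwarz and Bernoulli inequalities,
\begin{equation}\label{eq:chain}
 1-\mcE^2=\int C\int D\;\geq\;\left(\int\sqrt{CD}\right)^2
 =(1-\delta p)^{2L}\;\geq\;1-2L\delta p.
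\end{equation}
This is~\eqref{eq:bd1}, and~\eqref{eq:bd2} follows from $1-e^{-\sigma}\leq\min\{\sigma,1\}$.
\end{proof}

\begin{remark}
Stopping one step early in~\eqref{eq:chain} gives the stronger bound $\mcE^2\leq1-(1-\delta p)^{2L}$. In the example of Section~\ref{sec:results} we have $a=0.05$ and $b=0.5$, so $\delta p<0.0453$ for every $S$. A success probability of $0.95$ then requires $L\geq18$, whereas~\eqref{eq:bd1} gives $L\geq9$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:trees}}

For this extension only, we quote a formula from~\cite{Tav}. Start the coalescent from $n$ lineages, with each pair merging at rate $1$. The expected number of lineages at time $\tau$ is
\begin{equation}\label{eq:tavare}
 m_n(\tau)=\sum_{k=1}^n(2k-1)\,w_{n,k}\,e^{-\binom k2\tau},\qquad
 w_{n,k}=\frac{n(n-1)\cdots(n-k+1)}{n(n+1)\cdots(n+k-1)}\leq 1.
\end{equation}

\begin{proof}
Consider a tree with merger times $s_1<\dots<s_{n-1}$ and with $A(t)$ lineages at time $t$. For $i\in\{1,2,*\}$, its density at rate $h_i$ (with respect to Lebesgue measure on the times and counting measure on the sequence of merging pairs) is
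\[
 f_i=\prod_{j=1}^{n-1}h_i(s_j)\cdot\exp\left(-\int_0^\infty\binom{A(t)}2h_i(t)\,dt\right).
\]
The exponent is again linear in the rate. Thus $\sqrt{f_1f_2}=(1-\delta)^Kf_*$, where $K$ is the number of mergers in $I$. Writing $\E_*$ for expectation at rate $h_*$, we get
\[
 \rho:=\int\sqrt{f_1f_2}=\E_*(1-\delta)^K\geq1-\delta\,\E_*K.
\]
The argument for~\eqref{eq:chain} now gives $\mcE^2\leq1-\rho^{2L}\leq2L(1-\rho)\leq2L\delta\,\E_*K$.

Almost surely $K=A(T)-A(T+S)$. The time change $t\mapsto\int_0^th_*$ turns the process into the rate $1$ coalescent, and sends $T$ to $\Lambda$ and $T+S$ to $\Lambda+\sigma$. By~\eqref{eq:tavare},
\[
 \E_*K=m_n(\Lambda)-m_n(\Lambda+\sigma)
 \leq\sum_{k\geq2}(2k-1)\,e^{-\binom k2\Lambda}\left(1-e^{-\binom k2\sigma}\right)
 \leq p\,M(\Lambda),
\]
where the last step uses $1-e^{-c\sigma}\leq c(1-e^{-\sigma})$ for integers $c\geq1$.
\end{proof}

\section{Discussion}\label{sec:discussion}

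Both proofs give the same conclusion: $\mcE^2$ is at most $2\delta$ times the expected number of observed mergers in $I$, computed in the intermediate history. Ancient events are hard to detect because few lineages remain to merge.

\subsection{Open Problems}

\noindent\textbf{Estimation from trees.} For pairs, the lower bound is complemented in~\cite{KMRR} by an estimator with explicit confidence intervals. Is there an equally simple estimator for trees whose guarantees match the bound $2L\delta\,\E_*K$, uniformly in $n$?

\smallskip
\noindent\textbf{Sequence data.} When only mutations are observed, the likelihood is an average over hidden trees, and the identity~\eqref{eq:key} is no longer available. The bounds above still hold, because a classifier that sees the trees can simulate the mutations. Can a comparably short argument measure the additional loss of information?

\end{document}
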